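\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,enumerate}

\theoremstyle{definition}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}

\title{No Free Lunches, Briefly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Belot showed that, under each of five criteria for learning to predict a binary data stream, every learner succeeds only on a meagre set, every computable learner succeeds only on an effectively meagre set, and no learner dominates all others. We give one short proof covering all of these cases. A probabilistic forecaster can be rounded to a rule for guessing the next bit, and on any source that the forecaster learns, the expected frequency of correct guesses is eventually bounded away from zero. That frequency is linear in the source, and a single explicit step shrinks any basic open set to one on which it is small.
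\end{abstract}

\keywords{Induction, Extrapolation, Forecasting, Baire Category, No-Free-Lunch Theorems}

\maketitle

\section{Introduction}

A no-free-lunch theorem sets a limit on what any one method of learning can achieve. The prototype is Putnam's diagonal argument \cite{Putnam}: a method for guessing the next bit of a sequence is defeated by the sequence that always contradicts it.\footnote{Oakes \cite{Oakes} and Dawid \cite{Dawid} use the same device against probabilistic forecasts.} Belot \cite{Belot} proved that defeat is in fact typical, and that this remains so when the learner issues probabilities, when the data are random, and when occasional errors are forgiven.

He considers two kinds of learner. An \emph{extrapolator} guesses the bits of a fixed sequence, and is judged by the criterion of NV-learning or of weak NV-learning. A \emph{forecaster} estimates the chances governing a random source, and is judged by the criterion of strong NC-learning, NC-learning, or weak NC-learning. (The definitions are recalled below.) His no-free-lunch results can be collected as follows.

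\begin{theorem}[Belot \cite{Belot}]
Fix one of the five criteria and a learner of the appropriate kind. Let $S$ be the set of sequences, or of sources, on which the learner succeeds.
\begin{enumerate}[(a)]
\item $S$ is meagre. In the case of NV-learning, it is countable.
\item If the learner is computable, then the computable members of $S$ form an effectively meagre set.
\item Some other learner succeeds on a non-empty set disjoint from $S$. If the given learner is computable, this \emph{evil twin} can be taken to be computable and to succeed on a computable sequence or source.
\end{enumerate}
\end{theorem}

The hardest cases are (a) and (b) for weak NC-learning.\footnote{Part (b) for NV-learning is due to Fortnow \emph{et al.} \cite{Fortnow}, and part (a) for strong NC-learning to Noguchi \cite{Noguchi}. For a related result on calibration, see \cite{BelotCal}. For the failure of merging between randomly drawn priors, see \cite{Miller}.} The only published proof known to us, in \cite[\S\S 4.2--4.3]{Belot}, builds a chain of neighbourhoods, one string length at a time, so as to control all conditional probabilities of all sources in them. Our aim is to show that it is enough to control one number: the expected frequency with which an extrapolator guesses correctly.\footnote{The ingredients are old. Predictors are assessed by expected average performance in, e.g., \cite{Ryabko}. Category arguments that rest on the continuity of finite-sample expectations are familiar in statistics; see \cite{Freedman,KSN} and \cite[Appendix B]{LeshemCover}. What we add is the reduction of all five criteria, and of their effective versions, to Proposition \ref{main}.}

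Section \ref{prelim} fixes notation. Section \ref{extrap} contains the one category argument that we need and settles the Theorem for extrapolators. Section \ref{forecast} settles it for forecasters, using nothing deeper than Fatou's Lemma. Section \ref{compl}, on which the Theorem does not depend, recovers Belot's supplementary results on density, cardinality, and the improvement of learners. Section \ref{discuss} compares the proofs.

\section{Preliminaries} \label{prelim}

\subsection{Sequences and Sources}

We follow the notation of \cite{Belot}. The sets of bits, of $k$-bit strings, and of all finite strings are $\B$, $\B^k$, and $\B^*$. A dot denotes concatenation. Two spaces will concern us.

\begin{enumerate}[(i)]
\item The space $\C$ of infinite binary sequences. The $n$th bit of $\sigma$ is $\sigma(n)$, and its first $n$ bits form the string $\sigma[n]$. The \emph{basic sets} of $\C$ are the sets $B_w$ of sequences that begin with a given string $w$.

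\item The space $\PP$ of \emph{sources}, i.e., Borel probability measures on $\C$. We write $\lambda(w)$ for $\lambda(B_w)$, $\lambda(s\mid w)$ for $\lambda(w.s)/\lambda(w)$, and $\delta_\sigma$ for the point mass at $\sigma$. A source is \emph{computable} if $\lambda(w)$ can be computed from $w$ to any requested precision. We give $\PP$ the weak topology, the coarsest making each map $\lambda\mapsto\lambda(w)$ continuous. Its \emph{basic sets} are
\[
W(k,\rho,\varepsilon):=\{\lambda\in\PP : |\lambda(w)-\rho(w)|<\varepsilon \text{ for all } w\in\B^k\},
\]
where $\rho$ is a rational probability vector on $\B^k$ and $\varepsilon>0$ is rational. These open sets form a basis, because each $\lambda(v)$ with $|v|\le k$ is a sum of values $\lambda(w)$ with $|w|=k$, and rational probability vectors are dense among all probability vectors.
\end{enumerate}

\subsection{Small Sets}

\begin{definition}[Meagre and Effectively Meagre Sets]
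A subset of $\C$ or $\PP$ is \emph{meagre} if it is covered by sets $A_1,A_2,\ldots$ such that, for each $N$, each basic set $U$ contains a basic set $U^*$ disjoint from $A_N$. It is \emph{effectively meagre} if, in addition, a description of $U^*$ can be computed from $N$ and a description of $U$.\footnote{For sets of computable sequences this is the notion of Mehlhorn \cite{Mehlhorn}. For sets of computable sources it is that of \cite[\S 4.3]{Belot}.}
\end{definition}

\noindent Both properties pass to subsets. So for (b) it suffices to show that $S$ itself is effectively meagre.

\section{Extrapolation} \label{extrap}

\begin{definition}[Extrapolators and Hit Rates]
An \emph{extrapolator} is a function $m:\B^*\to\B$. On the sequence $\sigma$, it scores a \emph{hit} at stage $j\ge 0$ if $m(\sigma[j])=\sigma(j+1)$, and otherwise a \emph{miss}. Its \emph{hit rate} $h_n(\sigma)$ is the fraction of the stages $0,\ldots,n-1$ at which it scores a hit. Its \emph{expected hit rate} on a source $\lambda$ is
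\[
H_n(\lambda):=\int h_n\,d\lambda .
\]
\end{definition}

\begin{definition}[NV-Learning and Weak NV-Learning]
The extrapolator $m$ \emph{NV-learns} $\sigma$ if it has only finitely many misses on $\sigma$. It \emph{weakly NV-learns} $\sigma$ if $h_n(\sigma)\to1$.\footnote{These criteria come from \cite{Barzdins} and \cite{Podnieks}, respectively.}
\end{definition}

For a string $w$, let $w^\dagger$ be Putnam's continuation of it: the sequence that begins with $w$ and satisfies $w^\dagger(j+1)=1-m(w^\dagger[j])$ for $j\ge|w|$. There are no hits after $w$ has been read, so
\begin{equation} \label{diag}
h_n(w^\dagger)\le |w|/n .
\end{equation}

\begin{proposition} \label{main}
For any extrapolator $m$, the sets
\[
\{\lambda\in\PP:\liminf_n H_n(\lambda)>0\}
\qquad\text{and}\qquad
\{\sigma\in\C:\liminf_n h_n(\sigma)>0\}
\]
are meagre. If $m$ is computable, they are effectively meagre.
\end{proposition}

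\begin{proof}
The first set is covered by the sets $A_N:=\{\lambda: H_n(\lambda)\ge 1/N \text{ for all } n\ge N\}$. Given $N$ and $U=W(k,\rho,\varepsilon)$, put
\[
n:=N(k+1),\qquad \eta:=\min\{\varepsilon,1/n\},\qquad \nu:=\sum_{w\in\B^k}\rho(w)\,\delta_{w^\dagger},
\]
and let $U^*:=W(n,\rho^*,2^{-n}\eta)$, where $\rho^*$ is the rational vector $(\nu(v))_{v\in\B^n}$. If $\lambda\in U^*$, then summing over $\B^n$ gives
\[
\Bigl|\int f\,d\lambda-\int f\,d\nu\Bigr|<\eta
\]
for every $f:\C\to[0,1]$ that depends only on the first $n$ bits. Taking for $f$ the indicators of the $B_w$ with $|w|=k$ shows that $\lambda\in U$. Taking $f=h_n$ and using \eqref{diag} shows that $H_n(\lambda)<k/n+1/n=1/N$, so that $\lambda\notin A_N$.

For the second set, define $A_N$ with $h_n$ in place of $H_n$. Given $N$ and $U=B_w$ with $|w|=k$, take the same $n$ and let $U^*:=B_{w^\dagger[n]}$. By \eqref{diag}, $h_n\le k/n<1/N$ on $U^*$.

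In both cases $U^*$ is obtained from $N$ and $U$ by finitely many evaluations of $m$ and rational arithmetic.
\end{proof}

\begin{corollary} \label{corNV}
The Theorem holds for NV-learning and weak NV-learning.
\end{corollary}

\begin{proof}
Under either criterion, success on $\sigma$ implies $h_n(\sigma)\to 1$, so Proposition \ref{main} applies. A sequence that $m$ NV-learns is determined by any initial segment that includes all the misses, so there are only countably many. This gives (a) and (b).

For (c), take the extrapolator $1-m$. Its hit rate is $1-h_n$, so no sequence is weakly NV-learned by both. It NV-learns each $w^\dagger$. Both it and $w^\dagger$ are computable if $m$ is.
\end{proof}

\section{Forecasting} \label{forecast}

\begin{definition}[Forecasters]
A \emph{forecaster} is a measure $\mu\in\PP$ with $\mu(w)>0$ for every string $w$.
\end{definition}

\begin{definition}[Three Grades of NC-Learning]
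Let $\mu$ be a forecaster and $\lambda$ a source.\footnote{These criteria come from \cite{BD}, \cite{KL}, and \cite{LS}, respectively.}
\begin{enumerate}[(i)]
\item $\mu$ \emph{strongly NC-learns} $\lambda$ if, for $\lambda$-almost every $\sigma$, we have $\sup_A|\mu(A\mid\sigma[j])-\lambda(A\mid\sigma[j])|\to0$, the supremum being over Borel sets.
\item $\mu$ \emph{NC-learns} $\lambda$ if, for $\lambda$-almost every $\sigma$,
\begin{equation} \label{merge}
\mu(s\mid\sigma[j])-\lambda(s\mid\sigma[j])\to0\qquad(s=0,1).
\end{equation}
\item $\mu$ \emph{weakly NC-learns} $\lambda$ if, for $\lambda$-almost every $\sigma$, \eqref{merge} holds as $j\to\infty$ through some set $K$ of asymptotic density one (which may depend on $\sigma$).
\end{enumerate}
\end{definition}

\noindent Each criterion implies the next. To bring Proposition \ref{main} to bear on the weakest of them, we round forecasts to guesses.

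\begin{definition}[Rounding]
An extrapolator $m$ \emph{rounds} the forecaster $\mu$ if $\mu(m(w)\mid w)>1/3$ for every $w$.
\end{definition}

\noindent Every forecaster has a rounding, since one of the two bits has conditional probability at least $1/2$. A computable forecaster has a computable rounding: approximate $\mu(w)$, $\mu(w.0)$, and $\mu(w.1)$ ever more closely until $3\mu(w.s)>\mu(w)$ is verified for some $s$, and output that $s$.\footnote{The threshold is $1/3$ because one cannot in general decide which of two computable reals is the larger. Leaving such slack is a standard device; see, e.g., \cite[Proposition II.9]{LeshemPred}.}

\begin{proposition} \label{round}
If $m$ rounds $\mu$ and $\mu$ weakly NC-learns $\lambda$, then $\liminf_n H_n(\lambda)\ge1/4$.
\end{proposition}

\begin{proof}
Let $p_j(\sigma):=\lambda(m(\sigma[j])\mid\sigma[j])$, which is defined for $\lambda$-almost every $\sigma$. Then $\int p_j\,d\lambda=\sum_{w\in\B^j}\lambda(w.m(w))$ is the probability of a hit at stage $j$, so
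\[
H_n(\lambda)=\int\frac1n\sum_{j<n}p_j\,d\lambda .
\]
For almost every $\sigma$, \eqref{merge} gives $p_j(\sigma)>1/4$ for all large $j$ in a set of density one. So the non-negative integrand has lower limit at least $1/4$ almost everywhere, and Fatou's Lemma gives the claim.
\end{proof}

\begin{corollary} \label{corNC}
The Theorem holds for strong NC-learning, NC-learning, and weak NC-learning.
\end{corollary}

\begin{proof}
Let $m$ round $\mu$, with $m$ computable if $\mu$ is. By Proposition \ref{round}, $S$ lies in the first set of Proposition \ref{main}. This gives (a) and (b).

For (c), let $\mu^\dagger$ be the forecaster whose conditional probabilities are given by $\mu^\dagger(m(w)\mid w)=1/4$. It is computable if $m$ is, and it strongly NC-learns itself. If $\mu$ and $\mu^\dagger$ both weakly NC-learned some source, then on some sequence the difference between their forecasts would tend to zero along the intersection of two sets of density one. But that difference always exceeds $1/3-1/4$ in absolute value.
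\end{proof}

\noindent This completes the proof of the Theorem. Since there are only countably many computable learners, (a) also shows that the union of all their sets of successes is meagre.

\begin{remark}[Fractional Criteria]
Belot notes that his results persist when hits, or the set $K$, need only have density at least $r$, for a fixed $r\in(0,1]$ (with $r>1/2$ for the evil twins). Our proof covers these criteria, even with lower density in place of density. Success then gives $\liminf h_n\ge r$ or $\liminf H_n\ge r/4$, which is all that Proposition \ref{main} requires. For (c), two sets of lower density above $1/2$ have infinite intersection.
\end{remark}

\section{Complements} \label{compl}

Two further groups of results accompany the Theorem in \cite{Belot}. The first says that density, and in four of the five cases cardinality, cannot distinguish success from failure.

\begin{proposition}
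For each criterion and each learner, $S$ and its complement are dense. Both have the cardinality of the continuum, except that for NV-learning $S$ is countably infinite. If the learner is computable, the computable members of each set are already dense.
\end{proposition}

\begin{proof}
Let $m$ be an extrapolator and $w$ a string. Continuing $w$ by always obeying $m$ gives a sequence that $m$ NV-learns, while $w^\dagger$ is not even weakly NV-learned. Both are computable if $m$ is. If we choose the bits at square positions freely, and elsewhere always obey (or always contradict) $m$, we get continuum-many sequences with $h_n\to1$ (or $h_n\to0$).

Let $\mu$ be a forecaster, $m$ a rounding of it, and $\rho$ any probability vector on $\B^k$. The sources
\[
\sum_{w\in\B^k}\rho(w)\,\mu(\,\cdot\mid w)
\qquad\text{and}\qquad
\sum_{w\in\B^k}\rho(w)\,\delta_{w^\dagger}
\]
both give the first $k$ bits the distribution $\rho$. From stage $k$ on, the first has the same conditional probabilities as $\mu$, so it is strongly NC-learned. The second has $H_n\le k/n$, so by Proposition \ref{round} it is not weakly NC-learned. Both are computable if $\mu$ and $m$ are computable and $\rho$ is rational. Finally, there are continuum-many choices of $\rho$, and only continuum-many sources.
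\end{proof}

The second group gives, for three of the criteria, another reason why no learner is best.

\begin{proposition}
(i) Given an extrapolator $m$ and sequences $\sigma_1,\sigma_2,\ldots$, there is an extrapolator $m^*$ that NV-learns each $\sigma_i$ and (weakly) NV-learns every sequence that $m$ does. (ii) Given a forecaster $\mu$ and sources $\lambda_1,\lambda_2,\ldots$, there is a forecaster $\mu^*$ that strongly NC-learns each $\lambda_i$ and every source that $\mu$ does. In both parts the new learner is computable if the old one is computable and the list is uniformly computable.
\end{proposition}

\begin{proof}
(i) We use a variant of Gold's method of enumeration \cite{Gold}. Let $e(w)$ count the misses of $m$ on $w$. On input $w$, let $m^*$ follow the first of $\sigma_1,\ldots,\sigma_{e(w)}$ that begins with $w$, and follow $m$ if there is none. On any sequence, each $\sigma_i$ misleads $m^*$ at most once. So at every stage $m^*$ has at most twice as many misses as $m$, and both kinds of success are preserved. On $\sigma_i$, either $e$ stays bounded and we are done, or eventually $e\ge i$. From then on $m^*$ follows only members of $\{\sigma_1,\ldots,\sigma_i\}$, and so misses finitely often.

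(ii) Here we keep Belot's argument. A forecaster strongly NC-learns a source if and only if the source is absolutely continuous with respect to it \cite{BD,LS}. So $\mu^*:=\frac12\mu+\sum_{i\ge1}2^{-i-1}\lambda_i$ will do. Its values are computed by truncating the series.
\end{proof}

\section{Discussion} \label{discuss}

The NC criteria are stated in terms of conditional probabilities. These are ratios, and they are unstable near sources that give some string probability zero. The proof in \cite{Belot} deals with them directly. It moves the ratios away from the forecasts at one length, shrinks the neighbourhood to keep them there, and repeats until the spoiled lengths have been in the majority often enough. This yields discrepancies along every data stream, which is more than the Theorem asks. Integrating clears the denominators and leaves the linear function $H_n$. Mixtures of Putnam's sequences can then serve as centres of neighbourhoods, and the whole construction takes one step, with an explicit length and radius. The effective case needs no separate argument.

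One could also reach (a) for forecasters by combining heavier tools. The strong law for martingale differences shows that a weakly NC-learned source is concentrated on sequences with $\liminf h_n\ge 1/4$. These form a meagre set, and Dekel and Feinberg \cite{Dekel} proved that only a meagre set of sources can give positive probability to a fixed meagre set. Working with $H_n$ makes both theorems unnecessary, and it delivers (b) along with (a).

\end{document}
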